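\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{Bounding the Maximum of Gaussian Variables by Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $M_n$ be the largest coordinate of a centred Gaussian vector whose covariance has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Suppose that the spectral projections have constant diagonals, as for a stationary field on a finite group. Then, for all $u$,
$$\Pp\{M_n\le u\}\le F_\lambda(u),$$
where $F_\lambda$ is computed from the eigenvalues by a one-dimensional recursion. Equality holds exactly for branching random walks on spherically symmetric trees. For such vectors, a lower bound with Bramson's logarithmic correction follows from a condition on the eigenvalues alone. For arbitrary correlation matrices, a variational formula in the eigenvalues bounds $\E M_n$ from below up to $O(\sqrt{\log\log n})$, and is attained to that accuracy for every spectrum when $n$ is a power of two. As an application, among unit-variance stationary Gaussian sequences with equimeasurable spectral densities, the symmetric decreasing density minimizes $\E M_n$ up to an additive absolute constant, and the minimum is evaluated to that accuracy.
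\end{abstract}

\section{Introduction}

The maximum $M_n$ of $n$ independent standard Gaussian variables is close to $\sqrt{2\log n}$, and by Berman \cite{Berman} weak stationary dependence does not even change its limit law. Dependence can never raise the maximum by much: Mulgund \cite{Mulgund} proves that the regular simplex gives the stochastically largest one. Dependence can lower the maximum a great deal, and the problem is to say how far.

Hartigan \cite{Hartigan} approaches this problem through eigenvalues. For unit variances and least eigenvalue $\lambda$, his bound puts the median of $M_n$ above $\sqrt{2\lambda\log n}-O(1)$. Lopes and Yao \cite{LY} obtain sharp lower tails in terms of the largest correlation. We ask how small the maximum can be when all the eigenvalues are given.

When there are $k$ nonzero eigenvalues, all equal, and the variances are one, the Brascamp--Lieb inequality gives $\Pp\{M_n\le u\}\le\Phi(u)^k$. This use of the inequality goes back to Schechtman and Schmuckenschl\"ager \cite{SS} and Barthe \cite{Barthe}. Paatur \cite{Paatur} treats equality and stability in this case.

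For fields with many scales, the usual lower bounds rest on estimates of individual covariances. Bramson and Zeitouni \cite{BZ} and Ding, Roy and Zeitouni \cite{DRZ} use such estimates to compare logarithmically correlated fields with branching models.

The principal result below, Theorem \ref{main}, is an exact comparison with a branching model that uses only the spectrum. Call a covariance matrix, or its Gaussian vector, \emph{homogeneous} if each of its spectral projections has constant diagonal. Every matrix invariant under a transitive group of permutations is homogeneous. The maximum of a homogeneous vector stochastically dominates that of the tree with the same eigenvalues, where fractional branching numbers are allowed, and only true trees give equality.

Section 3 evaluates this bound. For unit variances, let $A(t)$ be the proportion of the trace carried by the $\lfloor e^t\rfloor$ largest eigenvalues, and let $\hat A$ be its least concave majorant. Then homogeneous vectors satisfy
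\begin{equation}\label{intro}
\E M_n\ge\int_0^{\infty}\sqrt{2\hat A'(t)}\,dt-K
\end{equation}
with $K$ absolute. Without homogeneity \eqref{intro} fails at leading order, and Section 4 finds the correct replacement up to $O(\sqrt{\log\log n})$. Both bounds are shown to be sharp for every spectrum when $n$ is a power of two. Section 5 derives rearrangement inequalities, with only an additive loss, for stationary sequences with a spectral density and for Gaussian trigonometric polynomials.

\section{General bounds}

All Gaussian variables are centred, $Z$ is standard normal, and $M_n=\max_iX_i$, where $X$ has covariance $C\ne0$. We write $U\succeq V$ if $\Pp\{U\le u\}\le\Pp\{V\le u\}$ for all $u$. Inequalities between matrices are in the semidefinite order, and $\diag D$ is the diagonal part of $D$. The letter $K$ denotes absolute constants. For Slepian's inequality, Dudley's entropy bound and Gaussian concentration, see \cite{LT}.

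Given \emph{levels} $(N_j,a_j)$, $1\le j\le J$, with $N_j>0$ and $a_j\ge0$, put $N_0=1$ and
\begin{equation}\label{rec}
F_J=1_{[0,\infty)},\qquad F_{j-1}(u)=\bigl(\E F_j(u-\sqrt{a_j}Z)\bigr)^{N_j/N_{j-1}}.
\end{equation}
We call the distribution function $F_0$ the \emph{tree law} with these levels. If the ratios $N_j/N_{j-1}$ are integers, take the tree in which each vertex of generation $j-1$ has $N_j/N_{j-1}$ children, and attach independent $N(0,a_j)$ variables to the vertices of generation $j$. The sums along the paths to the leaves form a \emph{tree field}, also known as Derrida's generalized random energy model \cite{Derrida}. Its maximum has distribution function $F_0$.

We use the Brascamp--Lieb inequality in the form of Chen, Dafnis and Paouris \cite[Theorem 1(i)]{CDP}. If a Gaussian vector $Y$ has covariance $D\le p\diag D$, where $p>0$, then for nonnegative measurable $g_i$,
\begin{equation}\label{BL}
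\E\prod_i g_i(Y_i)^{1/p}\le\prod_i\bigl(\E g_i(Y_i)\bigr)^{1/p}.
\end{equation}

\begin{thm}\label{general}
Suppose that $C=D_1+\dots+D_J$, where
\begin{equation}\label{adm}
0\le D_j\le \frac n{N_j}\diag D_j .
\end{equation}
Let $F^{(i)}$ be the tree law with levels $(N_j,(D_j)_{ii})$. Then, for all $u$,
$$\Pp\{M_n\le u\}\le\prod_{i=1}^nF^{(i)}(u)^{1/n}.$$
\end{thm}

\begin{proof}
Write $X=Y_1+\dots+Y_J$ with independent $Y_j$ of covariance $D_j$. Let $W_j=Y_1+\dots+Y_j$ and $W_0=0$. With $F^{(i)}_j$ as in \eqref{rec}, put
$$q_j=\E\prod_i F_j^{(i)}(u-W_{j,i})^{N_j/n}.$$
Condition on $W_{j-1}$ and apply \eqref{BL} to $Y_j$ with $p=n/N_j$. By \eqref{rec} this gives $q_j\le q_{j-1}$. The assertion is $q_J\le q_0$.
\end{proof}

Note that every covariance matrix $D_j$ satisfies \eqref{adm} with $N_j=1$.

Two levels suffice when only the extreme eigenvalues are known. Let $C$ be a correlation matrix with $\lambda I\le C\le\Lambda I$ and $0<\lambda<1$, and put $p=(\Lambda-\lambda)/(1-\lambda)$. Taking $D_1=C-\lambda I$, $D_2=\lambda I$, $N_1=n/p$ and $N_2=n$ gives
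$$\Pp\{M_n\le u\}\le\left[\E\,\Phi\left(\frac{u-\sqrt{1-\lambda}\,Z}{\sqrt\lambda}\right)^{p}\right]^{n/p}.$$
If $p$ is an integer dividing $n$, there is equality for independent blocks of size $p$ with correlation $1-\lambda$ within each block.

\begin{thm}\label{main}
Let $C$ be homogeneous, with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and put $\lambda_{n+1}=0$. Let $F_\lambda$ be the tree law with levels
$$N_k=k,\qquad a_k=\frac kn(\lambda_k-\lambda_{k+1}),\qquad 1\le k\le n.$$
Then
$$\Pp\{M_n\le u\}\le F_\lambda(u)\quad\mbox{for all }u.$$
If $X$ is a tree field, up to the order of its coordinates, equality holds for all $u$. Otherwise it holds for no $u$.
\end{thm}

\begin{proof}
Put $c_k=\lambda_k-\lambda_{k+1}$. When $c_k>0$, let $P_k$ be the spectral projection for the $k$ largest eigenvalues, let $V_k$ be its range, and put $D_k=c_kP_k$. Otherwise put $D_k=0$. Then $C=\sum D_k$. By homogeneity $\diag P_k=(k/n)I$, so $D_k$ has diagonal entries $a_k$ and satisfies \eqref{adm} with $N_k=k$. Theorem \ref{general} gives the inequality.

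Now $X$ is a tree field exactly when each $V_k$ consists of the vectors that are constant on the blocks of a partition into $k$ equal blocks. These partitions are then nested, and \eqref{rec} computes the law of $M_n$, so equality holds.

Conversely, suppose that equality holds at $u$, so that all the $q_k$ in the previous proof are equal. Fix $k$ with $c_k>0$. For $0\le s<1$ define
$$G_s(x)=\E F_k\bigl(u-x-\sqrt{(1-s)a_k}\,Z\bigr),\qquad \psi_s=\frac kn\log G_s,$$
$$W(s)=W_{k-1}+\sqrt s\,Y_k,\qquad q(s)=\E\exp\sum_i\psi_s(W_i(s)).$$
Then $q(0)=q_{k-1}$, and $q(s)\to q_k$ as $s\to1$ by bounded convergence. The heat equation for $G_s$ gives
$$\partial_s\psi_s=-\tfrac12a_k\psi_s''-\tfrac12c_k(\psi_s')^2 .$$
By H\"older's inequality, $G_s'$ and $G_s''$ are $O(G_s^{1-\delta})$ for every $\delta>0$. Hence the first two derivatives of $e^{\psi_s}$ are bounded, locally uniformly in $s$. We may therefore differentiate and integrate by parts, to get
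$$q'(s)=-\frac{c_k}2\,\E\Bigl[\bigl|(I-P_k)\psi_s'(W(s))\bigr|^2\exp\sum_i\psi_s(W_i(s))\Bigr],$$
where $\psi_s'$ acts coordinatewise. Thus $q$ is nonincreasing, and so constant. Take $s=1/2$ and write $\psi=\psi_s$. The support of $W(s)$ is $V_k$, so
$$\psi'(x)\in V_k\quad\mbox{for all }x\in V_k.$$
Since $\psi'(0)<0$, the vector $\one=(1,\dots,1)$ lies in $V_k$. The function $\psi$ is nonconstant and tends to $0$ at $-\infty$, so $\psi'''(y)\ne0$ for some real $y$. For $x\in V_k$, differentiate $\psi'(y\one+\epsilon x)$ twice at $\epsilon=0$. This shows that $(x_1^2,\dots,x_n^2)\in V_k$.

Hence $V_k$ is a subalgebra of $\mathbb R^n$ containing $\one$. It therefore consists of the vectors constant on the blocks of some partition. The block containing $i$ has size $1/(P_k)_{ii}=n/k$, as required.
\end{proof}

\section{Bounds for homogeneous vectors}

In this section $\nu$ is a finite measure with bounded support in $[0,\infty)$ and total mass $|\nu|$. Let $\hat A$ be the least concave majorant on $[0,\infty)$ of $A(t)=\nu[0,t]$, and let $\sigma(t)^2$ be its left derivative. Define
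$$H(\nu)=\sqrt2\int_0^\infty\sigma(t)\,dt.$$
This functional gives the leading order of the maximum in generalized random energy models; see Bovier and Kurkova \cite{BK}. We need estimates whose errors are uniform in $\nu$. We start from the dual form of $H$, which is a zero-temperature Parisi formula.

\begin{lem}\label{H}
We have
\begin{equation}\label{dual}
H(\nu)=\min_m\left\{\frac12\int m\,d\nu+\int_0^\infty\frac{dt}{m(t)}\right\},
\end{equation}
over nondecreasing $m:[0,\infty)\to[0,\infty]$. Moreover:
\begin{enumerate}
\item[(i)] $H$ is concave and subadditive, and does not decrease when mass is added or moved to the right.
\item[(ii)] Moving mass to the right by at most $s$ increases $H$ by at most $\sqrt{2s|\nu|}$. In particular $H(\nu)\le\sqrt{2s|\nu|}$ if $\nu$ is carried by $[0,s]$, with equality for a point mass at $s$.
\item[(iii)] If $|\nu|\le1$, moving the mass at each $t$ to points at most $t+5\log(e+t)$ increases $H$ by at most $K$.
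\end{enumerate}
\end{lem}

\begin{proof}
The functions $A\le\hat A$ have the same limit, so $\int m\,d\nu\ge\int m\sigma^2dt$. Also $m\sigma^2/2+1/m\ge\sqrt2\sigma$. Both are equalities for $m=\sqrt2/\sigma$, with $m(0)=0$, because each set $\{m>y\}$ is then a half-line $(t,\infty)$ with $A(t)=\hat A(t)$. This proves \eqref{dual}, and the minimizer satisfies $\int m^{-2}dt\le|\nu|/2$.

Part (i) follows from \eqref{dual}; for subadditivity use the pointwise minimum of the two minimizers. For (ii), use $\beta+m((t-s)^+)$, where $m$ is the minimizer for $\nu$. The extra cost is $\beta|\nu|/2+s/\beta$, and we optimize over $\beta$.

For (iii), put $\phi(t)=t+5\log(e+t)$. Use the function equal to $1$ on $[0,5)$ and to $1+m(t)$ at $\phi(t)$. The extra cost is at most
$$\frac12+5+5\int_0^\infty\frac{dt}{(e+t)m(t)},$$
which is bounded by the Cauchy--Schwarz inequality.
\end{proof}

Next consider branching Brownian motion with clock $\nu$. One particle starts at the origin, and each particle splits in two at rate one. Over a time interval $I$, a particle makes an independent Gaussian displacement of variance $\nu(I)$; an atom at $0$ gives an initial step. Let $R_\nu$ be the highest position at any time beyond the support of $\nu$.

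Given the genealogy, two particles that separated at time $t$ have covariance $\nu[0,t]$. Slepian's inequality therefore gives
\begin{equation}\label{slep}
R_\nu\succeq R_\mu\quad\mbox{if $|\nu|=|\mu|$ and $\nu[0,t]\le\mu[0,t]$ for all $t$.}
\end{equation}

Write $R(t)$ for $R_\nu$ when $\nu$ is Lebesgue measure on $[0,t]$. Bramson \cite{Bramson} proved that the median of $R(t)$ is $\sqrt2t-\frac3{2\sqrt2}\log(1+t)+O(1)$. We use the standard consequences
\begin{equation}\label{bram}
\E R(t)\ge\sqrt2t-\frac3{2\sqrt2}\log(1+t)-K,\qquad
\E\bigl(\sqrt2t-R(t)\bigr)^+\le K\log(2+t).
\end{equation}
For completeness, the first follows by the argument of Dekking and Host \cite{DH}. Let $d(t)$ be the median of $R(t)$ minus its mean, and let $R'(t)$ be an independent copy. There are at least two particles at time $1$ with probability above $1/2$. Averaging over their positions by Jensen's inequality,
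$$\E R(t+1)-\E R(t)\ge\tfrac14\E|R(t)-R'(t)|\ge\tfrac14|d(t)|.$$
So $d(t+1)\le\frac34d(t)+K$, and $d$ is bounded above. The second bound follows from the first and the union bound $\Pp\{R(t)>\sqrt2t+x\}\le e^{-\sqrt2x}$, $x\ge0$.

\begin{lem}\label{lower}
(i) If $1\le N_1\le\dots\le N_J$ and $\nu=\sum a_j\delta_{\log N_j}$, then the tree law satisfies $F_0(u)\le\Pp\{R_\nu\le u\}$.

(ii) For every $\nu$, $\E(H(\nu)-R_\nu)^+\le K\sqrt{|\nu|}$.
\end{lem}

\begin{proof}
(i) A particle at time $\log N_{j-1}$ has a random number $\zeta_j$ of descendants at time $\log N_j$, with mean $N_j/N_{j-1}$. The law of $R_\nu$ is given by \eqref{rec} with the map $x\mapsto x^{\E\zeta_j}$ replaced by $x\mapsto\E x^{\zeta_j}$. Both maps are increasing, and the second is the larger by Jensen's inequality.

(ii) By scaling, assume $|\nu|=1$. Put $s_j=j^{-2}$ and $I_j=\{t:s_{j+1}<\sigma(t)\le s_j\}$ for $j\ge1$. Let $\beta$ equal $s_j$ on an initial part of $I_j$ and $s_{j+1}$ on the rest, chosen so that $\int_{I_j}\beta^2=\int_{I_j}\sigma^2$. Put $\beta=0$ elsewhere. Let $\mu$ be the probability measure with density $\beta^2$ and its remaining mass at $0$. Then $\mu[0,t]\ge\hat A(t)$, so $R_\nu\succeq R_\mu$.

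Apply the identity
$$x=\frac{x^2+s_js_{j+1}+(s_j-x)(x-s_{j+1})}{s_j+s_{j+1}}$$
to $\sigma$ and to $\beta$ on $I_j$. It gives
$$\int_{I_j}(\sigma-\beta)\le|I_j|\frac{(s_j-s_{j+1})^2}{4(s_j+s_{j+1})}\le K|I_j|s_{j+1}^2\le K\int_{I_j}\sigma^2 .$$
Also $\int_{\{\sigma>1\}}\sigma\le\int\sigma^2\le1$. Let $\ell_j$ be the length of the interval on which $\beta=s_j$. Then $\ell_j\le j^4$, and we have shown that
$$H(\nu)\le\sqrt2\sum_js_j\ell_j+K.$$

In the process with clock $\mu$, follow one line of descent. Across each of the first $r$ of these intervals pass to the highest descendant, and elsewhere choose without looking at positions. The final position is $\sum_{j\le r}s_jR_j+Z'$, where $R_j$ has the law of $R(\ell_j)$ and $Z'$ is Gaussian with variance at most one. By \eqref{bram},
$$\E\Bigl(\sqrt2\sum_{j\le r}s_j\ell_j-R_\mu\Bigr)^+\le1+K\sum_jj^{-2}\log(2+j^4)\le K.$$
Let $r\to\infty$.
\end{proof}

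The matching upper bound is the usual exponential moment recursion. It needs no independence within a level.

\begin{lem}\label{upper}
Let $\Pi_0,\dots,\Pi_J$ be partitions of a set, where $\Pi_0$ is trivial and $\Pi_j$ splits each cell of $\Pi_{j-1}$ into $N_j/N_{j-1}$ cells. Let $Y_1,\dots,Y_J$ be independent Gaussian fields, with $Y_j$ of variance $a_j$ and constant on the cells of $\Pi_j$. Then
$$\E\max\sum_jY_j\le H\Bigl(\sum_ja_j\delta_{\log N_j}\Bigr).$$
\end{lem}

\begin{proof}
Take $0<m_1\le\dots\le m_J<\infty$. For a cell $\pi$ of $\Pi_{k-1}$, let $U_\pi$ be the maximum of $\sum_{j\ge k}Y_j$ on $\pi$. We claim that
$$\frac1{m_k}\log\E e^{m_kU_\pi}\le\sum_{j\ge k}\left(\frac{m_ja_j}2+\frac{\log(N_j/N_{j-1})}{m_j}\right).$$
Indeed $e^{m_kU_\pi}\le\sum_{\pi'}e^{m_kY_k(\pi')}e^{m_kU_{\pi'}}$, where $\pi'$ runs over the cells of $\Pi_k$ in $\pi$. The two factors in each term are independent, and $m^{-1}\log\E e^{mU}$ is nondecreasing in $m$. The claim follows by downward induction.

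For $k=1$ the left side is at least $\E\max\sum Y_j$. Now let $m_j\to m(\log N_j)$, where $m$ is the minimizer in \eqref{dual}.
\end{proof}

If $n$ is a power of two, let $\chi_1,\dots,\chi_n$ be the orthonormal Walsh basis of $\mathbb R^n$. Its entries are $\pm n^{-1/2}$, and its first $2^j$ vectors are constant on each of $2^j$ dyadic blocks. Group the indices $2^{j-1}<k\le2^j$, and apply Lemmas \ref{upper} and \ref{H}(ii). For any $d_k\ge0$ with average $v$, we find that the covariance $\sum d_k\chi_k\chi_k^{\top}$ gives
\begin{equation}\label{walsh}
\E M_n\le H\Bigl(\frac1n\sum_kd_k\delta_{\log k}\Bigr)+\sqrt{2v\log2}.
\end{equation}

\begin{thm}\label{mean}
Let $X$ be homogeneous, with variance $v$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. Put $\nu_\lambda=n^{-1}\sum\lambda_k\delta_{\log k}$. Then
$$M_n\succeq R_{\nu_\lambda},\qquad \E M_n\ge H(\nu_\lambda)-K\sqrt v .$$
If $n$ is a power of two, every spectrum is that of a homogeneous vector with $\E M_n\le H(\nu_\lambda)+\sqrt{2v\log2}$.
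\end{thm}

\begin{proof}
The levels of Theorem \ref{main} satisfy
$$\sum_{j\le k}a_j=\frac1n\sum_{j\le k}(\lambda_j-\lambda_{k+1})\le\nu_\lambda[0,\log k],$$
with equality at $k=n$. Apply that theorem, Lemma \ref{lower} and \eqref{slep}. The last assertion is \eqref{walsh}.
\end{proof}

\begin{thm}\label{log}
Let $X$ be homogeneous with variance $v$. Suppose that, for some $c\in[0,v]$,
$$\frac{\lambda_1+\dots+\lambda_k}n\le c+\log k,\qquad1\le k\le n.$$
Then $M_n\succeq\sqrt c\,Z+R(v-c)$, with independent terms, and
$$\E M_n\ge\sqrt2(v-c)-\frac3{2\sqrt2}\log(1+v)-K.$$
\end{thm}

\begin{proof}
We have $\nu_\lambda[0,t]\le\min(v,c+t)$. Apply Theorem \ref{mean}, \eqref{slep} and \eqref{bram}.
\end{proof}

The binary branching random walk with step variance $\log2$ satisfies the eigenvalue condition with $c=2\log2$, and it attains the bound up to $O(1)$ by \cite{AR}. Thus, for bounded $c$, no homogeneous vector satisfying the condition loses more than Bramson's correction and a constant, whatever its eigenvectors.

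For example, let $C$ be the pseudo-inverse of the graph Laplacian on the $N\times N$ torus, so that $n=N^2$. Counting lattice points in discs gives $\lambda_k/n=(4\pi k)^{-1}+O(k^{-3/2}+n^{-1})$. Theorem \ref{log}, applied to $\sqrt{4\pi}X$, gives
$$\E M_n\ge\sqrt{2/\pi}\,\bigl(\log N-\tfrac38\log\log N\bigr)-K.$$
This is the torus form of the sharp lower bound of Bramson and Zeitouni \cite{BZ} for the free field. Here it needs no off-diagonal estimate of the Green function.

\section{Bounds for arbitrary correlation matrices}

Write $L=\log n$. Homogeneity cannot be dropped from Theorem \ref{mean}. To see this, take $n=2q^2$ standard Gaussian variables in two independent halves. Let the first half have all correlations $1/2$, and let the second consist of $q$ independent variables, each repeated $q$ times. Then $\E M_n\sim\sqrt L$. But $\nu_\lambda$ has masses close to $\frac14,\frac12,\frac14$ near $0,L/2,L$, so $H(\nu_\lambda)\sim(\frac1{\sqrt2}+\frac12)\sqrt L$.

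The correct formula allows different coordinates to draw their variance from different eigenvalues. Fix $\lambda_1\ge\dots\ge\lambda_n\ge0$ with sum $n$. For a probability vector $\theta\in\mathbb R^n$ put
$$h(\theta)=H\Bigl(\sum_k\theta_k\lambda_k\delta_{\log k}\Bigr).$$
Let $\Theta$ be the polytope of probability vectors with $\theta\cdot\lambda=1$, and let $\bar\theta=\one/n$. Define
\begin{equation}\label{star}
H^*(\lambda)=\min\bigl\{w:\ \bar\theta\in\operatorname{conv}\{\theta\in\Theta:h(\theta)\le w\}\bigr\}.
\end{equation}
The minimum exists because $h$ is continuous, by Lemma \ref{H}.

\begin{thm}\label{all}
Let $n\ge4$. Every correlation matrix with eigenvalues $\lambda$ satisfies
$$\E M_n\ge H^*(\lambda)-K\sqrt{\log\log n}.$$
If $n$ is a power of two, some correlation matrix with exactly these eigenvalues satisfies
$$\E M_n\le H^*(\lambda)+K\sqrt{\log\log n}.$$
\end{thm}

\begin{proof}
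Both $\E M_n$ and $H^*(\lambda)$ lie in $[0,\sqrt{2L}]$, so we may assume that $n$ is large. We use Lemma \ref{H}(i) and (ii) throughout. In particular, adding mass $O(1/L)$ on $[0,L]$ changes $H$ by $O(1)$. Note also that $\lambda_k\le n/k$.

\medskip
\emph{The lower bound.} Let $\xi_k$ be orthonormal eigenvectors. The vectors $\theta^i=(\xi_k(i)^2)_{k\le n}$ lie in $\Theta$ and have average $\bar\theta$. Let $S$ consist of $s=\lceil n/L\rceil$ indices with the largest values of $h(\theta^i)$, and let $w$ be the least of those values. The vectors
$$\Bigl(1-\frac sn\Bigr)\theta^i+\frac1n\sum_{l\in S}\theta^l,\qquad i\notin S,$$
lie in $\Theta$, have average $\bar\theta$, and have $h\le w+2$. Hence $H^*(\lambda)\le w+2$.

For $1\le j\le1+\log_2n$, let $D_j$ be the restriction to $S\times S$ of
$$L^{-2}I+\sum_{2^{j-1}\le k<2^j}\lambda_k\xi_k\xi_k^{\top}.$$
Then $D_j\le4n2^{-j}I\le4s2^{-j}L^3\diag D_j$. So \eqref{adm} holds, with $s$ in place of $n$, for $N_j=\max(1,2^j/(4L^3))$. For $i\in S$, the measure $\mu_i=\sum_j(D_j)_{ii}\delta_{\log N_j}$ has mass at most $2$, and
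$$H(\mu_i)\ge w':=w-\sqrt{2\log(4L^3)}.$$
Let $M'$ be the maximum of a Gaussian vector with covariance $\sum D_j$. By Theorem \ref{general}, Lemma \ref{lower}(i) and the inequality of the means,
$$\Pp\{M'\le u\}\le\frac1s\sum_{i\in S}\Pp\{R_{\mu_i}\le u\}.$$
Integrating over $u\le w'$ and using Lemma \ref{lower}(ii) gives $\E M'\ge w'-K$. The vector defining $M'$ is $(X_i)_{i\in S}$ plus independent noise of variance at most $2/L$. Thus $\E M'\le\E M_n+2$, and the lower bound follows.

\medskip
\emph{The upper bound.} Now put $w=H^*(\lambda)$ and $\epsilon=L^{-3}$. We divide the coordinates into $B$ equal blocks, and share the eigenvalues among the blocks as \eqref{star} prescribes.

\emph{Step 1: reduction to few blocks.} We find a power of two $B$, with $L^3\le B\le KL^7$, and probability vectors $\theta^1,\dots,\theta^B$ such that
\begin{equation}\label{types}
\frac1B\sum_b\theta^b=\bar\theta,\qquad|\theta^b\cdot\lambda-1|\le2\epsilon,\qquad h(\theta^b)\le w+K.
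\end{equation}
Split $\{1,\dots,n\}$ into $Q\le KL^4$ intervals, on each of which $k$ varies by a factor at most $2$ and $1+\lambda_k$ by a factor at most $1+\epsilon$. For $\theta\in\Theta$, let $\tilde\theta$ be obtained by averaging the entries on each interval $I$. Then
$$\sum_I\Bigl|\sum_{k\in I}(\tilde\theta_k-\theta_k)\lambda_k\Bigr|\le\epsilon\sum_k\theta_k(1+\lambda_k)=2\epsilon.$$
So $|\tilde\theta\cdot\lambda-1|\le2\epsilon$ and $h(\tilde\theta)\le h(\theta)+K$.

The averaging is linear, fixes $\bar\theta$, and takes values in a simplex of dimension $Q-1$. By \eqref{star} and Carath\'eodory's theorem, $\bar\theta$ is a convex combination $\sum_{c\le Q}\pi_c\tilde\theta^c$ of such vectors with $h(\tilde\theta^c)\le w+K$.

Let $B$ be the power of two in $[Q/\epsilon,2Q/\epsilon)$. Since $B/(1-\epsilon)-Q\ge B$, there are integers $0\le B_c\le\pi_cB/(1-\epsilon)$ with sum $B$. Put
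$$\rho=\sum_c\bigl(\pi_c-(1-\epsilon)B_c/B\bigr)\tilde\theta^c.$$
Its coefficients are nonnegative and sum to $\epsilon$. Listing $(1-\epsilon)\tilde\theta^c+\rho$ exactly $B_c$ times, for each $c$, gives \eqref{types}.

\emph{Step 2: sharing the eigenvalues.} Put $N=n/B$, $r=\lfloor\epsilon N/B\rfloor\ge1$ and $p_{bk}=N\theta^b_k$. Then $\sum_bp_{bk}=1$ and $\sum_kp_{bk}=N$. Arrange the eigenvalues in the $N$ groups
$$g_j=(\lambda_j,\lambda_{j+N},\dots,\lambda_{j+(B-1)N})\in\mathbb R^B,\qquad1\le j\le N.$$
Every $\lambda_k$ with $k>N$ is at most $B$. We choose doubly stochastic $B\times B$ matrices $T_j$ and put $d_j=T_jg_j$.

For $j\le r$, let $T_j$ have first column $(p_{bj})_b$, and let all its other columns equal $((1-p_{bj})/(B-1))_b$. Then
\begin{equation}\label{d1}
0\le d_j(b)-p_{bj}\lambda_j\le B,\qquad j\le r.
\end{equation}
For the remaining groups, set $\lambda_k=0$ for $k>n$, and define
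$$z(b)=\sum_{k>r}p_{bk}\lambda_k,\qquad \tilde g(b)=\sum_{k=(b-1)N+r+1}^{bN+r}\lambda_k .$$
These vectors have the same sum. A sum of $l$ entries of $z$ has the form $\sum_{k>r}c_k\lambda_k$, with $0\le c_k\le1$ and $\sum c_k\le lN$. It is therefore at most $\tilde g(1)+\dots+\tilde g(l)$. So $\tilde g$ majorizes $z$, and $z=T\tilde g$ for some doubly stochastic $T$. Take $T_j=T$ for $j>r$. The entries of $\tilde g-\sum_{j>r}g_j$ lie in $[0,rB]$, so
\begin{equation}\label{d2}
0\le z(b)-\sum_{j>r}d_j(b)\le rB.
\end{equation}

Since $rB\le\epsilon N$, it follows from \eqref{types}--\eqref{d2} that
$$\frac1N\sum_jd_j=\one+\eta,\qquad\max_b|\eta(b)|\le3\epsilon.$$
Also $\sum_b\eta(b)=0$, because each $T_j$ preserves sums.

Let $\mu_b=N^{-1}\sum_jd_j(b)\delta_{\log j}$. By \eqref{d1} and \eqref{d2}, all but mass $\epsilon$ of $\mu_b$ is obtained from a part of $\sum_k\theta^b_k\lambda_k\delta_{\log k}$ without moving any mass to the right by more than $\log(N/r)\le K\log L$. Hence
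\begin{equation}\label{Hb}
H(\mu_b)\le w+K\sqrt{\log L}.
\end{equation}

\emph{Step 3: making the variances exactly one.} Suppose first that $n^{-1}\sum_{k\le N}\lambda_k\le2/L$. By \eqref{star}, some $\theta\in\Theta$ with $h(\theta)\le w$ has $\sum_{k>N}\theta_k\lambda_k\ge1-2/L$. Therefore
$$w\ge\sqrt{2(1-2/L)\log N}\ge\sqrt{2L}-K.$$
In this case the correlation matrix $\sum\lambda_k\chi_k\chi_k^{\top}$ already proves the theorem.

Otherwise, the vector $\bar g=N^{-1}\sum g_j$ has sum $B$ and first entry above $2B/L$. The average $\gamma$ of its other entries is then at most $1-1/L$, because $B\ge L$. Now $\bar g$ majorizes $(\bar g(1),\gamma,\dots,\gamma)$, which majorizes every vector with sum $B$ and all entries at least $\gamma$. Since $3L\epsilon\le1/L$, one such vector is $\one-L\eta$. Thus $\one-L\eta=T^*\bar g$ for a doubly stochastic $T^*$. Put
$$d_j^*=\frac{Ld_j+T^*g_j}{L+1}.$$
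Then $g_j$ majorizes $d_j^*$, and $N^{-1}\sum d_j^*=\one$. Replacing $d_j$ by $d_j^*$ adds mass at most $2/L$ to $\mu_b$, so \eqref{Hb} remains true.

\emph{Step 4: the matrix.} By Horn's theorem \cite{Horn}, since $g_j$ majorizes $d_j^*$, there is a real symmetric matrix $S_j$ with eigenvalues $g_j$ and diagonal $d_j^*$. With $\chi_j$ the Walsh basis of $\mathbb R^N$, put
$$C=\sum_{j=1}^NS_j\otimes\chi_j\chi_j^{\top}.$$
This matrix has eigenvalues $\lambda$ and unit diagonal. Its $b$th diagonal block is $\sum_jd_j^*(b)\chi_j\chi_j^{\top}$. By \eqref{walsh} and \eqref{Hb}, the expected maximum over each block is at most $w+K\sqrt{\log L}$. By Gaussian concentration, taking the largest of the $B$ block maxima adds at most $\sqrt{2\log B}\le K\sqrt{\log L}$.
\end{proof}

Concentration also gives bounds on tail probabilities. For every correlation matrix with $n\ge4$ and every $x\ge0$,
$$\Pp\bigl\{M_n\ge H^*(\lambda)-K\sqrt{\log\log n}-x\bigr\}\ge1-e^{-x^2/2}.$$

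Only vectors $\theta$ with at most three nonzero entries are needed in \eqref{star}. Indeed, $h$ is concave. A point inside a face of $\Theta$ of dimension at least two lies on a chord of that face orthogonal to a supergradient of $h$ on the face, and $h$ is no larger at the ends of this chord. Repeating the argument leads to the edges of $\Theta$, whose points have at most three nonzero entries.

\section{Application to stationary sequences and Fourier series}

We first extend Lemma \ref{upper} from dyadic blocks to frequency bands.

\begin{lem}\label{band}
Let $X(x)$ be a continuous stationary Gaussian process with covariance $\int e^{2\pi i\omega x}\mu(d\omega)$, where $\mu$ is a symmetric probability measure with compact support. Let $\nu$ be the image of $\mu$ under $\omega\mapsto\log^+|\omega|$. Then
$$\E\sup_{0\le x<1}X(x)\le H(\nu)+K.$$
\end{lem}

\begin{proof}
Write $X$ as a finite sum of independent processes $Y_j$, where $Y_1$ carries the frequencies $|\omega|\le2$ and $Y_j$, $j\ge2$, carries $2^{j-1}<|\omega|\le2^j$. The process $Y_j'/(2\pi2^j)$ has variance at most one, and its canonical distance is at most $2\pi2^j|x-y|$. Dudley's bound gives $\E\sup_{[0,1]}|Y_j'|\le K2^j\sqrt j$.

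Let $N_j$ be the least power of two that is at least $j^22^j$. Divide $[0,1)$ into $N_j$ equal intervals, and replace $Y_j$ on each by its value at the left end. This changes the expected supremum of the sum by at most $K\sum j^{-3/2}$. Lemma \ref{upper} applies to the new processes. A frequency in band $j$ with $\log^+|\omega|=t$ has $\log N_j\le t+5\log(e+t)$, so Lemma \ref{H}(iii) completes the proof.
\end{proof}

Let $X_1,X_2,\dots$ be a stationary Gaussian sequence with variance one and even spectral density $f$ on $[-\frac12,\frac12]$. Write $M_n(f)$ for the maximum of its first $n$ terms, and $f^*$ for the symmetric decreasing rearrangement of $f$. Define a probability measure on $[0,\log n]$ by
$$\nu_{f,n}[0,t]=\sup\Bigl\{\int_Ef:\ |E|\le e^t/n\Bigr\}.$$
Equivalently, $\nu_{f,n}$ is the image of $f^*(\omega)\,d\omega$ under $\omega\mapsto\log^+(2n|\omega|)$.

\begin{thm}\label{stat}
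For every such $f$ and every $n$,
$$M_n(f)\succeq R_{\nu_{f,n}},\qquad\E M_n(f)\ge H(\nu_{f,n})-K,\qquad|\E M_n(f^*)-H(\nu_{f,n})|\le K.$$
In particular $\E M_n(f)\ge\E M_n(f^*)-K$.
\end{thm}

\begin{proof}
Given $\epsilon>0$, choose a simple function $\tilde f=\sum c_j1_{E_j}\le f$ with $\int(f-\tilde f)\le\epsilon$. Here $c_j>0$, and the sets $E_1\subset E_2\subset\cdots$ are symmetric and have positive measure. The $n\times n$ Toeplitz matrix of $c_j1_{E_j}$ lies between $0$ and $c_jI$, and has diagonal entries $c_j|E_j|$. So it satisfies \eqref{adm} with $N_j=\max(1,n|E_j|)$. Put the Toeplitz matrix of $f-\tilde f$ at an initial level with $N=1$.

The levels with $N\le e^t$ have total variance at most $\min(1,\epsilon+\nu_{f,n}[0,t])$. Let $\nu^\epsilon$ be the measure with this distribution function. Theorem \ref{general}, Lemma \ref{lower}(i) and \eqref{slep} give $M_n(f)\succeq R_{\nu^\epsilon}$. As $\epsilon\to0$ the covariances given the genealogy converge, so $R_{\nu^\epsilon}\to R_{\nu_{f,n}}$ in law. This proves the first assertion, and Lemma \ref{lower}(ii) gives the second.

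Finally, the first $n$ terms of the sequence with density $f^*$ have the law of the values at $0,1/n,\dots,(n-1)/n$ of the process with spectral density $n^{-1}f^*(\omega/n)$. Lemma \ref{band} and Lemma \ref{H}(i) give $\E M_n(f^*)\le H(\nu_{f,n})+K$. The reverse bound is the second assertion applied to $f^*$.
\end{proof}

For fixed $f$ we have $\nu_{f,n}[0,L-\sqrt L]\to0$, so $H(\nu_{f,n})\sim\sqrt{2L}$. This recovers the conclusion $M_n/\sqrt{2\log n}\to1$ in probability, which \cite{Hartigan} derives for purely non-deterministic sequences. Theorem \ref{stat} also gives the worst rate of convergence in each rearrangement class, to within an additive constant in $\E M_n$.

For example, take $0<\alpha<\frac12$ and $\int_{-x}^xf^*=(1+\frac12\log\frac1{2x})^{-\alpha}$. Then $\nu_{f,n}[0,t]$ is convex on $[0,L]$, so
$$\E M_n(f)\ge\sqrt{2L\bigl(1-(1+L/2)^{-\alpha}\bigr)}-K.$$
The shortfall from $\sqrt{2L}$ has order $L^{1/2-\alpha}$, and $f^*$ attains the bound up to a constant.

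\begin{thm}\label{fourier}
Let $c_1\ge\dots\ge c_r\ge0$ with $\sum c_k^2=1$, and put $\nu=\sum c_k^2\delta_{\log k}$. For distinct positive integers $\omega_1,\dots,\omega_r$ and independent standard normal $Z_k,Z_k'$, let
$$S=\E\max_x\sum_{k=1}^rc_k\bigl(Z_k\cos2\pi\omega_kx+Z_k'\sin2\pi\omega_kx\bigr).$$
Then $S\ge H(\nu)-K$ for every choice of frequencies, and $S\le H(\nu)+K$ when $\omega_k=k$.
\end{thm}

\begin{proof}
Restrict $x$ to the multiples of $1/n$ in $[0,1)$, where $n>2\max\omega_k$. The covariance is circulant, hence homogeneous. Its nonzero eigenvalues are the nonzero numbers $nc_k^2/2$, each taken twice. Thus $\nu_\lambda$ is obtained from $\nu$ by moving mass to the right, and Theorem \ref{mean} gives the lower bound. The upper bound is Lemma \ref{band}.
\end{proof}

Up to multiplicative constants, bounds of this kind belong to the classical theory of Salem and Zygmund \cite{SZ} and Marcus and Pisier \cite{MP}; the latter includes a lower bound through the decreasing rearrangement of the coefficients. In Theorem \ref{fourier} the multiplicative constant is one.

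For the unnormalized coefficients $c_k=k^{-1/2}$, Theorem \ref{log} applies to the same circulant matrix with $c=1$. For $r\ge3$ and arbitrary distinct positive integer frequencies, it gives
$$S\ge\sqrt2\log r-\frac3{2\sqrt2}\log\log r-K.$$

\end{document}
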